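\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Strong Branching Is Complete for Subgraph GNNs:\\ One Network for All Instances, and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are often trained to imitate strong branching in mixed-integer linear programming (MILP). Zhou, Wang and Li proved that for every finite dataset some node-anchored subgraph GNN approximates the strong branching scores, at $n$ times the cost of message passing. We strengthen this theorem and prove a converse. First, one explicit recurrent subgraph GNN, with 35 features per node, works for MILPs of every size with arbitrary real data. On each instance it converges geometrically in the depth, and it detects infeasible branches. Second, a local transformation of the input makes the strong branching score encode everything that subgraph GNNs can distinguish. Hence subgraph GNNs are the weakest model that represents strong branching, among all models that respect local transformations. Third, the factor $n$ cannot be removed in the worst case. On sparse instances that a ten-layer subgraph GNN scores exactly, message passing with logarithmic precision needs depth times width $\Omega(n)$, even with node identifiers, randomness and global aggregation.
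\end{abstract}

\section{Introduction}

\textbf{Mixed-integer linear programming (MILP)} is a common language for discrete optimization, and exact solvers for it are built on \textbf{branch-and-bound}. The size of the search tree depends on which variable is split at each step. \textbf{Strong branching} makes this choice by solving two linear programs (LPs) for every candidate. It tends to give small trees but is slow, so work on \textbf{learning to branch} trains a graph neural network (GNN) to predict its decisions~\cite{gasse}.

Which GNNs can do so? Message-passing GNNs (MP-GNNs) can represent optimal values and solutions of LPs~\cite{chenlp}. Chen et al.~\cite{chensb} showed that they cannot represent strong branching in general, whereas second-order folklore GNNs (2-FGNNs) can, with high probability under a given distribution of instances of a given size. Zhou, Wang and Li~\cite{zwl} showed that the weaker \textbf{node-anchored subgraph GNNs} suffice. For each finite dataset with finite scores and each $\delta>0$, they obtain a network with error below $\delta$. A subgraph GNN runs message passing once for each of the $n$ variables. Their experiments found this overhead too large, and they suggested looking for cheaper models, for example by sampling subgraphs.

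Their theorem leaves three questions. Must the network change with the dataset and the accuracy? Would a still weaker architecture suffice? Can the factor $n$ be avoided? We address all three.
\begin{itemize}
\item \textbf{One network.} A single weight-tied subgraph GNN of constant width converges to the strong branching scores on every MILP whose relaxation has a finite optimum (Theorem~\ref{thm:uniform}). This implies the theorem of~\cite{zwl}, with depth $O(\log(1/\delta))$ for the standard scoring rules. It also gives a guarantee for every distribution over instances of all sizes.
\item \textbf{Necessity.} Strong branching scores can simulate subgraph GNNs (Theorem~\ref{thm:complete}). A model that respects local transformations therefore determines the scores \emph{if and only if} it is at least as expressive as subgraph GNNs. In particular, counting cycles, bounded motifs, or the patterns underlying spectral invariant GNNs is not enough.
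\item \textbf{Cost.} The factor $n$ is necessary for message passing of logarithmic precision. Saving a polynomial factor by any other algorithm would give a truly subquadratic algorithm for Orthogonal Vectors (Theorem~\ref{thm:cost}).
\end{itemize}

Our network runs the primal-dual hybrid gradient (PDHG) method~\cite{cp,pc}. Li et al.~\cite{pdhgnet} unrolled this method into a network for LPs, and Qian and Morris~\cite{qm} used it to study GNNs for semidefinite programs. Strong branching also requires selecting one optimal solution, rounding it, and handling infeasibility. These steps are discontinuous, and we must carry them out with one fixed continuous layer. Rosenbluth and Grohe~\cite{rg} give a different route to uniform networks. They simulate any algorithm invariant under color refinement, with polynomial overhead, when the features are bit strings and the graph size is supplied. Our network reads real coefficients directly and needs no size input, but its convergence constants depend on the instance.

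The closest negative results we know are the counterexample for MP-GNNs in~\cite{chensb} and the 1-WL bound for MILP graph transformers in~\cite{jkp}. Our converse combines the encoding of circuits and convex networks as LPs~\cite{dlr,icnn} with injective multiset hashing~\cite{gin}. The cost bounds use communication complexity, as Loukas~\cite{loukas} did for other graph tasks. The reduction from Orthogonal Vectors parallels the conditional lower bounds for failed literals in SAT~\cite{jk}.

\section{Preliminaries}

\subsection{Mixed-integer linear programming}

\begin{definition}[MILP]
An \textbf{MILP} is a problem
\begin{align}
\min\ \bm c^T\bm x\quad\text{such that}\quad \bm A\bm x\leqslant\bm b,\quad \bm l\leqslant\bm x\leqslant\bm u,\quad x_j\in\mathbb Z\ \ (j\in I),
\end{align}
with $\bm A\in\mathbb R^{m\times n}$. The bounds may be infinite. Dropping integrality gives the \textbf{LP relaxation}. We call the MILP \textbf{regular} if the relaxation has a finite optimum.
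\end{definition}

As in~\cite{chenlp,chensb}, $\bm x^*$ denotes the optimal solution of the relaxation with least Euclidean norm. We write $E$ for the number of nonzero entries of $\bm A$, and $[t]_+=\max\{t,0\}$. A sequence converges \emph{geometrically} if its $k$th error is $O(\rho^k)$ for some $\rho<1$.

\subsection{Strong branching}

\begin{definition}[Gains and scores]
In a regular MILP, the \textbf{gains} $\Delta_j^+,\Delta_j^-\in[0,\infty]$ are the increases in the optimal value of the relaxation caused by adding $x_j\geqslant\lceil x_j^*\rceil$ and $x_j\leqslant\lfloor x_j^*\rfloor$, respectively. A \textbf{candidate} is an index $j\in I$ with $x_j^*\notin\mathbb Z$. Its \textbf{score} is $\score(j)=f(\Delta_j^+,\Delta_j^-)$, for a fixed continuous function $f$ on $[0,\infty)^2$.
\end{definition}

The two \textbf{standard rules} are
\[
f(a,b)=(1-\omega)\min\{a,b\}+\omega\max\{a,b\}\qquad\text{and}\qquad f(a,b)=\max\{a,\epsilon\}\max\{b,\epsilon\},
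\]
with $\omega\in[0,1]$ and $\epsilon\in(0,1]$. If a gain is infinite, the score is the corresponding limit of $f$, which exists in $[0,\infty]$ for both rules. Sections~\ref{sec:complete} and~\ref{sec:cost} assume a standard rule, so that $f(t,t)$ equals $t$ or $t^2$ for $t\geqslant1$.

\section{Theoretical results}

\subsection{MILP problems as labelled graphs}

A \textbf{labelled graph} is a finite simple graph with a label $\lambda$ on each node and edge. An \textbf{anchored graph} $(X,j)$ is a labelled graph with a chosen node.

\begin{definition}[MILP graph, following~\cite{gasse,chensb}]
The graph of an MILP has constraint nodes $i\in V$ with labels $F_i=b_i$ and variable nodes $w\in W$ with labels $F_w=(c_w,l_w,u_w,1_{w\in I})$. It has an edge $iw$ with label $A_{iw}$ whenever $A_{iw}\neq0$.
\end{definition}

A network receives a lower bound as a pair $(\hat l_w,l_w)$. The flag $\hat l_w$ is $1$ for a finite bound, and an infinite bound is written $(0,0)$. Upper bounds are encoded in the same way.

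\subsection{Subgraph neural networks and their expressive power}

\begin{definition}[Subgraph GNN, following~\cite{zwl}]
For each anchor $j\in W$, a \textbf{subgraph GNN} sets $s^0_{ij}=p^0(F_i,F_j)$ and $t^0_{wj}=q^0(F_w,F_j,1_{w=j})$. For $\ell=1,\ldots,L$ it computes
\begin{align}
s^\ell_{ij}=p^\ell\Big(s^{\ell-1}_{ij},\sum_{w\in\mathcal N(i)}\phi^\ell(t^{\ell-1}_{wj},A_{iw})\Big),\qquad
t^\ell_{wj}=q^\ell\Big(t^{\ell-1}_{wj},\sum_{i\in\mathcal N(w)}\gamma^\ell(s^{\ell-1}_{ij},A_{iw})\Big),
\end{align}
where $\mathcal N$ denotes neighborhoods. Its output is $\mathrm{out}\big(\sum_i s^L_{ij},\sum_w t^L_{wj}\big)$. The network is \textbf{recurrent} if $p^\ell,q^\ell,\phi^\ell,\gamma^\ell$ are the same for all $\ell\geqslant1$. It is \textbf{elementary} if each of its maps is a finite expression in $+$, $\times$, $[\cdot]_+$ and rational constants.
\end{definition}

Since $4ab=(a+b)^2-(a-b)^2$ and $a^2=[a]_+^2+[-a]_+^2$, each elementary map is computed exactly by an MLP with ReLU and squared ReLU activations.

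\begin{definition}[Subgraph equivalence]
The \textbf{colors} of $(X,j)$ are
\[
\chi^0_j(v)=(\lambda(v),1_{v=j}),\qquad
\chi^\ell_j(v)=\Big(\chi^{\ell-1}_j(v),\{\!\{(\lambda(uv),\chi^{\ell-1}_j(u)):u\in\mathcal N(v)\}\!\}\Big).
\]
We call $1_{v=j}$ the \textbf{mark}, and write $\chi^\ell_\emptyset$ for the colors obtained when no node is marked. We write $(X,j)\approx(X',j')$ if, for every $\ell$, the connected components of the two anchors have the same multiset of round-$\ell$ colors.
\end{definition}

By induction, the features of a subgraph GNN are functions of the colors and of the anchor's label. So equivalent connected MILP graphs receive equal outputs. Conversely, injective aggregation recovers the colors, which makes $\approx$ the usual measure of the power of these networks~\cite{gin,swl}.

\subsection{One subgraph GNN approximates all strong branching scores}

\begin{theorem}\label{thm:uniform}
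There is an elementary recurrent subgraph GNN, with at most $35$ features per node and outputs $D^+_{j,L},D^-_{j,L}\geqslant0$ after $L$ layers, with the following property. For every regular MILP there are $C>0$ and $\rho\in(0,1)$ such that, for all variables $j$, both signs and all even $L$,
\begin{align}
|D^\pm_{j,L}-\Delta_j^\pm|\leqslant C\rho^L\quad\text{if }\Delta_j^\pm<\infty,\qquad\qquad
D^\pm_{j,L}\geqslant L^2/C-C\quad\text{if }\Delta_j^\pm=\infty.
\end{align}
\end{theorem}

We need two lemmas. The first collects convergence properties of PDHG of a known kind (see~\cite{pc,heyuan,luyang,infeas}). We include a proof of the version we use. The symbol $\circ$ denotes the entrywise product.

\begin{lemma}\label{lem:pdhg}
Let $\theta\in\{0,1\}$ and let $g$ be a $0$--$1$ vector. Consider
\begin{align}\label{eq:qp}
\min\ c^Tx+\tfrac\theta2\|x\|^2\quad\text{such that}\quad (Bx)_i\leqslant d_i\ \text{ if }g_i=0,\qquad (Bx)_i=d_i\ \text{ if }g_i=1.
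\end{align}
Take positive step sizes with $\tau_w(1+\sum_i|B_{iw}|)<1$ and $\sigma_i\sum_w|B_{iw}|<1$. Define $T(x,y)=(x',y')$ by
\begin{align}\label{eq:step}
x'=x-\tau\circ(\theta x+c+B^Ty),\qquad v=y+\sigma\circ(B(2x'-x)-d),\qquad y'=[v]_+-g\circ[-v]_+.
\end{align}
Let $\zeta_{k+1}=T\zeta_k$, with $\zeta_0$ arbitrary.
\begin{enumerate}
\item[(a)] If \eqref{eq:qp} has an optimal solution, $\zeta_k$ converges geometrically to an optimal primal-dual pair.
\item[(b)] If \eqref{eq:qp} is infeasible, $\|\zeta_{k+1}-\zeta_k\|_1$ stays between two positive constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\{y:y_i\geqslant0\text{ whenever }g_i=0\}$, with normal cone $N_K$. Put
\[
\Gamma(x,y)=\big(\theta x+c+B^Ty,\ d-Bx+N_K(y)\big),\qquad
P=\begin{pmatrix}\diag(\tau_w^{-1}-\theta)&-B^T\\-B&\diag(\sigma_i^{-1})\end{pmatrix}.
\]
The operator $\Gamma$ is monotone. Its zeros are the KKT pairs of \eqref{eq:qp}, and these form the set $Z$ of fixed points of $T$. The symmetric matrix $P$ is strictly diagonally dominant with positive diagonal, hence positive definite. We use the norm it defines, which is equivalent to $\|\cdot\|_1$.

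Write $R\zeta=\zeta-T\zeta$. As $y'$ is the projection of $v$ onto the product cone $K$, rearranging \eqref{eq:step} gives $PR\zeta\in\Gamma(T\zeta)$. Monotonicity yields $\langle R\zeta-R\tilde\zeta,T\zeta-T\tilde\zeta\rangle_P\geqslant0$, and so
\begin{align}\label{eq:firm}
\|T\zeta-T\tilde\zeta\|^2+\|R\zeta-R\tilde\zeta\|^2\leqslant\|\zeta-\tilde\zeta\|^2.
\end{align}
Finitely many closed polyhedra $Q$ cover the space, with $R$ affine on each. If $Q\cap Z=\emptyset$, then $R(Q)$ is a closed polyhedron that misses $0$. In that case $\|R\zeta\|$ has a positive lower bound on $Q$.

In case (b), $Z$ is empty, which gives the lower bound. By \eqref{eq:firm} the step lengths do not increase, which gives the upper bound.

In case (a), $Z$ is nonempty. Taking for $\tilde\zeta$ the point of $Z$ nearest to $\zeta_k$ gives
\[
\dist(\zeta_{k+1},Z)^2+\|R\zeta_k\|^2\leqslant\dist(\zeta_k,Z)^2.
\]
There is a $\kappa>1$ with $\dist(\zeta_k,Z)\leqslant\kappa\|R\zeta_k\|$ for all $k$. On pieces that meet $Z$, this is Hoffman's bound~\cite{hoffman}: the distance to the solution set of a feasible linear system is at most a constant times the violation. On the other pieces, it holds because $\dist(\zeta_k,Z)\leqslant\dist(\zeta_0,Z)$. Thus $\dist(\zeta_k,Z)^2$ shrinks by a factor $1-\kappa^{-2}$ in each step. The step lengths are at most $\dist(\zeta_k,Z)$, so $\zeta_k$ converges geometrically to a point of $Z$.
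\end{proof}

The second lemma shows that continuous updates can make discontinuous decisions \emph{exactly} after finitely many rounds. Define
\[
H_k(t)=[kt+2]_+-[kt+1]_+.
\]
This lies in $[0,1]$. It equals $1$ for $t\geqslant-1/k$ and $0$ for $t\leqslant-2/k$.

\begin{lemma}\label{lem:exact}
Let $t_k\to t$ geometrically.
\begin{enumerate}
\item[(a)] For all large $k$, we have $H_k(t_k-r)=1_{t\geqslant r}$ for all integers $r$ simultaneously.
\item[(b)] Start from $r_0=R_0=a_0=0$. With $e_k=[r_{k-1}-R_{k-1}+1]_+$, set
\begin{gather*}
R_k=R_{k-1}+e_k,\qquad r_k=r_{k-1}+1-e_k(2R_{k-1}+2),\\
a_k=a_{k-1}+\big(H_k(t_k-r_k)-H_k(t_k-r_k-1)\big)(r_k-a_{k-1}).
\end{gather*}
Then $a_k=\lfloor t\rfloor$ for all large $k$.
\item[(c)] Let $S>0$, $\tau_0=1$ and $\tau_k=\tau_{k-1}\big(1-\frac12H_k(\tau_{k-1}S-\frac12)\big)$. Then $\tau_k$ is eventually a constant $\tau$ with $0<\tau S<\frac12$.
\end{enumerate}
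\end{lemma}

\begin{proof}
Part (a) holds once $k|t_k-t|\leqslant1$ and $k(\lfloor t\rfloor+1-t)\geqslant3$.

In (b), $r_k$ runs through $0;\,-1,0,1;\,-2,\ldots,2;\,\ldots$ and visits each integer infinitely often. By (a), the difference of the two $H_k$ terms is eventually $1_{r_k=\lfloor t\rfloor}$. The next visit to $\lfloor t\rfloor$ sets $a_k$ to this value, and it never changes again.

In (c), $\tau_k$ is positive and nonincreasing, and it is halved whenever $\tau_{k-1}S\geqslant\frac12$. So eventually $\tau_{k-1}S\leqslant\frac12-\eta$ for a fixed $\eta>0$. The $H_k$ term then vanishes for $k\geqslant2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{The iteration.} Fix an anchor $j$. Every inequality is a row owned by a node, which stores its multiplier. Constraint node $i$ owns row $i$ of $\bm A\bm x\leqslant\bm b$. Variable node $w$ owns the rows $-\hat l_wx_w\leqslant-l_w$ and $\hat u_wx_w\leqslant u_w$, which read $0\leqslant0$ for infinite bounds. It also owns one \emph{branching row}.

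Each node has one step size, used for its variable (if any) and for all its rows. It updates this by Lemma~\ref{lem:exact}(c), with $S$ equal to $4$ plus the sum of $|A_{iw}|$ over its incident edges. In round $k$ the network then does the following. There are four copies of \eqref{eq:step}, named $1$, $2$, $+$ and $-$, all started at zero.
\begin{enumerate}
\item Copy $1$ takes a step with cost $\bm c$, $\theta=0$, $g=0$ and branching rows $0\leqslant0$.
\item Copy $2$ takes a step with cost $0$, $\theta=1$ and the same rows. For every row $i$, including those owned by variables, it uses $g_i=1-H_k(-y^{(1)}_i)$.
\item Node $w$ updates registers $a_w^-$ and $a_w^+$ by Lemma~\ref{lem:exact}(b), with inputs $x_w^{(2)}$ and $-x_w^{(2)}$, respectively.
\item Copy $\pm$ takes a step with cost $\bm c$, $\theta=0$, $g=0$ and branching rows $\mp1_{w=j}\,x_w\leqslant1_{w=j}\,a_w^\pm$.
\item Each node $v$ sets $o_v^\pm$ to $k^2$ times the total absolute change, in this round, of its primal and dual coordinates in copy $\pm$. A variable node adds $c_v(x_v^{(\pm)}-x_v^{(1)})$.
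\end{enumerate}
With $\zeta_k^{(\pm)}$ the state of copy $\pm$, the output after round $k$ is
\begin{align}\label{eq:out}
D^\pm_{j,2k}=\Big[\sum_v o_v^\pm\Big]_+=\Big[\bm c^Tx^{(\pm)}-\bm c^Tx^{(1)}+k^2\|\zeta^{(\pm)}_k-\zeta^{(\pm)}_{k-1}\|_1\Big]_+.
\end{align}

\emph{The network.} A round takes two layers. In the first, variable node $w$ receives $\sum_i|A_{iw}|$ and, for each copy, $\sum_iA_{iw}y_i$. This is all it needs for its part of the round. It also stores $2x'_w-x_w$ for each copy. In the second, constraint node $i$ receives $\sum_w|A_{iw}|$ and the four sums $\sum_wA_{iw}(2x'_w-x_w)$, and does its part. The idle side keeps its registers. A bit $\pi$ that flips in every layer merges the two layers into one, through updates of the form $\pi\cdot\text{new}+(1-\pi)\cdot\text{old}$. All maps are elementary.

A variable node stores six inputs $c_w,\hat l_w,l_w,\hat u_w,u_w,1_{w=j}$, five control values $\pi,k,r,R,\tau$, five values for each of the four copies, and the four values $a_w^\pm,o_w^\pm$. The total is $35$. A constraint node stores fewer.

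\emph{Convergence.} By Lemma~\ref{lem:exact}(c), the step sizes are eventually constant. They then satisfy the hypotheses of Lemma~\ref{lem:pdhg} in all copies, since the three rows owned by a variable have entries in $\{0,\pm1\}$. That lemma allows any starting point, so the finitely many earlier rounds do no harm.

Thus copy $1$ converges geometrically to an optimal pair of the relaxation. Call its dual part $y^*$. By Lemma~\ref{lem:exact}(a), eventually $g_i=1_{y_i^*>0}$ in copy $2$. By complementary slackness, the feasible set of copy $2$ is then exactly the optimal face of the relaxation. Hence $x^{(2)}\to\bm x^*$ geometrically. By Lemma~\ref{lem:exact}(b), eventually $a_j^-=\lfloor x_j^*\rfloor$ and $a_j^+=-\lceil x_j^*\rceil$. From then on, copies $\pm$ run on the two branch LPs of $j$.

If a branch is feasible, it has an optimum, because the relaxation has a finite one. By Lemma~\ref{lem:pdhg}(a), the last term of \eqref{eq:out} tends to $0$ and the rest tends to $\Delta_j^\pm$, both geometrically. If a branch is infeasible, Lemma~\ref{lem:pdhg}(b) shows that the last term is $\Omega(k^2)$ and the rest is $O(k)$. There are finitely many anchors, so one choice of $C$ and $\rho$ serves them all.
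\end{proof}

\begin{corollary}\label{cor:dist}
Let $Y_{j,L}=f(D^+_{j,L},D^-_{j,L})$ for even $L$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] On a finite dataset with finite scores, $|Y_{j,L}-\score(j)|<\delta$ for all candidates once $L$ is large. For a standard rule, $L=O(\log(1/\delta))$ suffices as $\delta\to0$, with a constant depending on the dataset.
\item[(b)] Take any Borel probability distribution on regular MILPs of arbitrary sizes with almost surely finite scores. The probability that some candidate has $|Y_{j,L}-\score(j)|\geqslant\delta$ tends to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:uniform} gives $Y_{j,L}\to\score(j)$ on each instance. The standard rules are locally Lipschitz, which gives the rate for finite gains. With an infinite gain, the only standard rule with a finite score is $f=\min$, and $Y_{j,L}$ eventually equals the estimate of the finite gain. Part (b) follows by dominated convergence.
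\end{proof}

The first sentence of (a) gives the main theorem of~\cite{zwl}, now with weights that depend on neither the dataset nor $\delta$. Some dependence of $C$ and $\rho$ on the instance is unavoidable. The problem of minimizing $|x-b|$ over integers $x$ has $\Delta^-=b-\lfloor b\rfloor$, whereas the output of a network with continuous maps is continuous in $b$.

\subsection{Strong branching requires the full power of subgraph GNNs}\label{sec:complete}

We now simulate subgraph GNNs by strong branching. The reduction may only use information attached to single nodes and edges.

\begin{definition}[Local template]
Fix a finite set of labels. A \textbf{local template} $M$ has a finite set $\mathcal K$ of \emph{roles}. It maps a graph $X$ with these labels to an MILP graph $M(X)$ on the nodes $V(X)\times\mathcal K$, subject to the following rules.
\begin{itemize}
\item The label of $(v,\kappa)$ depends only on $\lambda(v)$ and $\kappa$.
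\item The coefficient between $(v,\kappa)$ and $(v,\kappa')$ depends only on $\lambda(v),\kappa,\kappa'$.
\item For $u\neq v$, the coefficient between $(u,\kappa)$ and $(v,\kappa')$ is zero if $uv$ is not an edge. Otherwise it depends only on $\lambda(uv),\kappa,\kappa'$.
\end{itemize}
One variable role is distinguished, and $z_v$ denotes its copy at $v$.
\end{definition}

\begin{theorem}\label{thm:complete}
For every finite set $\mathcal D$ of labelled graphs there is a local template $M$ with rational data and the following properties. For $X\in\mathcal D$, the MILP $M(X)$ is regular, its candidates are the variables $z_v$, and their gains are finite. For all $X,X'\in\mathcal D$ and all anchors $j,j'$,
\begin{align}
\score_{M(X)}(z_j)=\score_{M(X')}(z_{j'})\quad\Longleftrightarrow\quad(X,j)\approx(X',j').
\end{align}
\end{theorem}

The idea is that branching on $z_j$ places the mark, after which the LP performs color refinement. A \textbf{monotone program} has inputs $\mu_1,\ldots,\mu_N\geqslant0$ and an ordered list of gates. Each gate is the maximum of $0$ and finitely many affine functions of the inputs and earlier gates. The linear coefficients are nonnegative, and the constant terms are arbitrary. The output $\Phi(\mu)$ is a nonnegative linear combination of gates.

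The \textbf{MILP of the program} has binary variables $z_1,\ldots,z_N$ and a nonnegative continuous variable for each input and gate. Its constraints are
\[
\mu_j\geqslant2z_j-1,\qquad\mu_j\geqslant1-2z_j,\qquad\text{each gate variable}\geqslant\text{each of its affine functions}.
\]
It minimizes $\sum_j\mu_j$ plus the linear combination defining $\Phi$. Below, $\bm e_j$ is the $j$th unit vector.

\begin{lemma}\label{lem:program}
This MILP is regular, every optimal solution of its relaxation has $z=(\frac12,\ldots,\frac12)$, and both gains of $z_j$ equal $1+\Phi(\bm e_j)-\Phi(0)\geqslant1$.
\end{lemma}

\begin{proof}
Fix $z\in[0,1]^N$. By induction along the gates, there is a coordinatewise least feasible point. In it, $\mu_j=|2z_j-1|$ and each gate variable equals the value of its gate. The costs are nonnegative, so the minimum for this $z$ is $\sum_j\mu_j+\Phi(\mu)$. Since $\Phi$ is nondecreasing, this is smallest exactly when $\mu=0$. Either branch on $z_j$ forces $\mu_j=1$, and the minimum is then attained at $\mu=\bm e_j$.
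\end{proof}

Gates are convex and monotone. The next lemma shows that this still allows injective hashing.

\begin{lemma}\label{lem:hash}
Let $S\subset\mathbb Q$ and $\Lambda$ be finite, and let $N\geqslant1$. There are functions $\psi_a$, $a\in\Lambda$, each a maximum of $0$ and finitely many nondecreasing rational affine functions, such that distinct multisets of at most $N$ pairs $(a,s)\in\Lambda\times S$ have distinct sums $\sum\psi_a(s)$.
\end{lemma}

\begin{proof}
Consider the tables $(\psi_a(s))\in\mathbb R^{\Lambda\times S}$ with positive entries in which, for each $a$, the slopes between consecutive points of $S$ are positive and strictly increasing. They form an open set, which contains the table of $\exp(s)$. Each collision between two distinct multisets defines a hyperplane, and there are finitely many of these. Choose a rational table in the open set that avoids them, and interpolate linearly.
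\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $N$ bound the number of nodes of the graphs in $\mathcal D$. Later colors determine earlier ones. So we can choose $L\geqslant N$ such that round $L$ separates every inequivalent pair of anchored graphs from $\mathcal D$. Number the node labels injectively by positive integers $\nu(\cdot)$. Let $\Lambda$ consist of the edge labels and an extra symbol $\star$. For a graph $X$, with one input $\mu_v$ per node, define
\begin{gather*}
h_v^0=2\nu(\lambda(v))+\mu_v,\qquad
h_v^\ell=\psi_{\ell,\star}(h_v^{\ell-1})+\sum_{u\in\mathcal N(v)}\psi_{\ell,\lambda(uv)}(h_u^{\ell-1})\quad(1\leqslant\ell\leqslant L),\\
\Phi_X(\mu)=\sum_v\psi(h_v^L).
\end{gather*}
The functions are chosen in order. Let $S_\ell$ be the finite set of values of $h^\ell_v$ over all $X\in\mathcal D$, all $v$, and all $\mu$ that are zero or a unit vector. Take $(\psi_{\ell,a})_{a\in\Lambda}$ from Lemma~\ref{lem:hash} for $S_{\ell-1}$ and $N$. Take the single function $\psi$ from the same lemma for $S_L$ and $2N$.

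This is a monotone program. Its gates at $v$ are $\psi_{\ell,a}(h_v^{\ell-1})$, for all $\ell$ and $a$, and $\psi(h_v^L)$; each $h_v^\ell$ abbreviates an affine expression. Let $M(X)$ be its MILP. A constraint at $v$ involves variables at $v$ and at neighbors $u$, and the coefficients of the latter depend only on the roles and on $\lambda(uv)$. So $M$ is a local template.

By induction on $\ell$, one injective map, common to all of $\mathcal D$, sends $\chi_j^\ell(v)$ to $h_v^\ell(\bm e_j)$ and $\chi_\emptyset^\ell(v)$ to $h_v^\ell(0)$. By Lemma~\ref{lem:program}, the two scores in the theorem agree exactly when
\[
\Phi_X(\bm e_j)+\Phi_{X'}(0)=\Phi_{X'}(\bm e_{j'})+\Phi_X(0).
\]
By the choice of $\psi$, this holds exactly when the formal sum of colors
\[
\sum_{v\in V(X)}\big(\chi_j^L(v)-\chi_\emptyset^L(v)\big)
\]
equals the corresponding sum for $(X',j')$. Nodes outside the component of $j$ contribute zero. Inside it, every $\chi^L_j(v)$ contains a mark, because $L\geqslant N$, and so cannot cancel an unmarked color. The positive part of the sum is therefore the multiset of round-$L$ colors of the component. The negative part is obtained from it by erasing marks. Hence the two sums agree if and only if $(X,j)\approx(X',j')$.
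\end{proof}

Describe a model by the relation $\equiv$ that holds between anchored graphs it cannot tell apart. The model \textbf{determines strong branching} if $\equiv$-equivalent candidates always have equal scores. This is necessary for approximating the scores on all finite datasets. The model is \textbf{local} if $(X,j)\equiv(X',j')$ implies $(M(X),z_j)\equiv(M(X'),z_{j'})$ for every local template. A converse needs some such hypothesis, to exclude the ``model'' that outputs the score and nothing else.

\begin{corollary}\label{cor:iff}
A local model determines strong branching if and only if $(X,j)\equiv(X',j')$ implies $(X,j)\approx(X',j')$. The relation $\approx$ is itself local, so it is the weakest local model that determines strong branching.
\end{corollary}

\begin{proof}
For necessity, apply Theorem~\ref{thm:complete} to $\{X,X'\}$. For sufficiency, note that the relaxation and its least-norm solution split over connected components. So the gains of $j$ are its gains in its own component. On equivalent components the network of Theorem~\ref{thm:uniform} has equal outputs for all $L$, hence equal limits.

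Finally, by induction on $\ell$, the round-$\ell$ color of $(v,\kappa)$ in $(M(X),z_j)$ is a function of $\kappa$ and $\chi_j^\ell(v)$. The component of $z_j$ lies over that of $j$, and consists of the nodes whose colors eventually contain a mark. So $\approx$ is local.
\end{proof}

The same proof applies to models defined only on MILP graphs. To see that locality is a mild condition, let $\mathcal F$ be a class of rooted graphs. Write $(X,j)\equiv_{\mathcal F}(X',j')$ if every labelling of every $F\in\mathcal F$ has equally many label-preserving homomorphisms to $X$ and to $X'$ that send the root to the anchor. Such counts are a standard description of GNN expressivity. Forests correspond to MP-GNNs, graphs that become forests on deleting the root to subgraph GNNs, and treewidth two to 2-FGNNs~\cite{beyondwl}. The next argument adapts Seppelt's treatment of lexicographic products~\cite{seppelt}.

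\begin{lemma}\label{lem:hom}
If $\mathcal F$ is closed under edge contraction, then $\equiv_{\mathcal F}$ is local.
\end{lemma}

\begin{proof}
Write a homomorphism $F\to M(X)$ as $w\mapsto(\pi(w),\kappa(w))$. Its \emph{type} records the map $\kappa$, the set $J$ of edges of $F$ collapsed by $\pi$, and the labels in $X$ of the images of all nodes and all other edges. There are finitely many types. By the rules for templates, whether a type is compatible with the labels of $F$ and with the role of the anchor does not depend on $X$.

The homomorphisms of a compatible type correspond bijectively to the rooted label-preserving homomorphisms $F/J\to X$, with $F/J$ labelled as recorded. Here the count is zero if the contraction merges conflicting labels or turns an edge outside $J$ into a loop. Since $F/J\in\mathcal F$, each of these counts is the same for $(X,j)$ and $(X',j')$.
\end{proof}

We give one concrete consequence. Let $\mathcal B_k$ be the class of rooted graphs all of whose blocks have pathwidth at most $k$. For suitable $k$, it contains all trees with attached cycles of any length and attached motifs from a given finite set, as used in~\cite{barcelo}. The class $\mathcal B_3$ contains the parallel trees, which describe spectral invariant GNNs~\cite{gai}.

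\begin{corollary}\label{cor:blocks}
For every $k$, the model $\equiv_{\mathcal B_k}$ fails to determine strong branching, even on instances with finite scores.
\end{corollary}

We use the fact that $k+1$ searchers cannot catch an invisible fugitive in a graph $H$ of pathwidth greater than $k$~\cite{kp}. Explicitly, for any node sets $C_1,\ldots,C_q$ of size at most $k+1$, there are nodes $r_i\notin C_i$ and paths $P_i$ from $r_i$ to $r_{i+1}$ that avoid $C_i\cap C_{i+1}$.

\begin{proof}
The class $\mathcal B_k$ is closed under contraction. By Lemma~\ref{lem:hom} and Theorem~\ref{thm:complete}, it suffices to find a pair related by $\equiv_{\mathcal B_k}$ but not by $\approx$. We use the Cai--F\"urer--Immerman construction~\cite{cfi} in Roberson's form~\cite{roberson}.

Take a tree $T$ of pathwidth greater than $k$ and a node $t$ of $T$. Form $H$ by joining a new node $a$ to all of $T$. Let $E(v)$ be the set of edges of $H$ at $v$. For $b\in\{0,1\}$, the graph $X_b$ has a node $(v,S)$ with label $v$ for each $S\subseteq E(v)$ such that $|S|$ has the parity of $b\cdot1_{v=t}$. Nodes $(u,S)$ and $(v,S')$ are adjacent if $uv$ is an edge of $H$ that lies in both or neither of $S,S'$. All edges have the same label. The anchor is $j=(a,\emptyset)$.

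In $X_0$, the nodes $(v,\emptyset)$, $v\in T$, form a correctly labelled copy of $T$ among the neighbors of $j$. In $X_1$ there is no such copy, since it would define an edge set of $H$ with exactly one node of odd degree. The colors decide whether a copy exists: round one identifies the neighbors of $j$, and one then proceeds inductively from the leaves of $T$. So $(X_0,j)\not\approx(X_1,j)$.

Now take a labelled $F\in\mathcal B_k$. Both counts vanish unless its labels define a homomorphism $\varphi:F\to H$ sending the root to $a$. The homomorphisms to $X_1$ are the solutions of a linear system over $\mathbb F_2$, and those to $X_0$ solve the associated homogeneous system. The counts therefore agree if there is one homomorphism to $X_1$.

Consider first one block of $F$, ignoring the root. Take a path decomposition with bags $B_i$ of size at most $k+1$, and apply the fact above to $C_i=\varphi(B_i)$. Let $S_1$ be the edge set of a path from $t$ to $r_1$, and let $S_{i+1}=S_i\triangle E(P_i)$. The degree of $v$ in $S_i$ has the parity of $1_{v=t}+1_{v=r_i}$. So $w\mapsto(\varphi(w),S_i\cap E(\varphi(w)))$ maps $B_i$ homomorphically to $X_1$. These maps agree on $B_i\cap B_{i+1}$, because $P_i$ avoids its image. They combine to a homomorphism of the block.

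For each cycle of $H$, toggling its edges in all sets $S$ is a label-preserving automorphism of $X_1$. As $H$ is $2$-connected, any two edges at a node lie on a cycle. These automorphisms thus generate a group that is transitive on the nodes with any given label. We can therefore send the root to $j$, and then match the maps of the blocks at their cut nodes one at a time.
\end{proof}

\subsection{The factor $n$ overhead cannot be removed}\label{sec:cost}

Node identifiers or random features let message passing distinguish more than subgraph GNNs do. We show that they do not remove the cost. Call an MILP \textbf{shallow} if it comes from a monotone program of depth at most four with $\Phi(0)=0$, one affine function per gate, and integer coefficients of absolute value at most $n^3$. As before, $N$ is its number of candidates.

\begin{definition}[$B$-bit MP-GNN]
In each layer of a \textbf{$B$-bit MP-GNN}, every node sends $B$ bits along each incident edge. It also contributes to a global sum, taken in an abelian group of order at most $2^B$ and read by all nodes. The computation at a node is arbitrary. It may use the node's identifier, its own and its incident labels, the instance size, and shared random bits.
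\end{definition}

An ordinary MP-GNN of width $d$ with $O(\log n)$-bit fixed-point numbers has $B=O(d\log n)$ on the instances below. A subgraph GNN of the same width and precision that uses only $q$ sampled anchors has $B=O(qd\log n)$.

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(a)] One subgraph GNN with ten layers and constant width computes the gains of all candidates exactly on every shallow MILP. It uses $O(nE)$ operations on $O(\log n)$-bit numbers.
\item[(b)] For each $N\geqslant2$ there is a finite set of shallow MILPs with $n,m,E=\Theta(N)$ on which every $B$-bit MP-GNN with $L$ layers obeys the following bounds. If on each instance, with probability at least $2/3$, it estimates all scores with error below $1$, then $LB=\Omega(n\log n)$. If with that probability its top-ranked candidate has at least $1/N$ of the best score, then $LB=\Omega(n)$.
\item[(c)] Let $0<\varepsilon\leqslant1/2$. Suppose an algorithm finds a candidate with at least $1/N$ of the best score on every shallow MILP in time $O((nE)^{1-\varepsilon})$. Then one can decide whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list, in time $N^{2-2\varepsilon}\,\mathrm{poly}(d)$.
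\end{enumerate}
\end{theorem}

By (b), an ordinary MP-GNN that estimates the scores needs $Ld=\Omega(n)$. It thus performs $\Omega(nE)$ work, matching (a). Sampling anchors needs $qLd=\Omega(n)$. The conclusion of (c) would refute the Strong Exponential Time Hypothesis~\cite{williams}. For (b) we use the disjointness theorem~\cite{ks}: two parties with shared randomness need $\Omega(N)$ bits of communication to decide, with error at most $1/3$, whether their subsets of $\{1,\ldots,N\}$ intersect.

\begin{proof}
(a) Write the constraints as $\bm A\bm x\leqslant\bm b$. A continuous variable has coefficient $-1$ in the constraints that define it, and nonnegative coefficients elsewhere. With anchor $z_j$, let $z_w$ hold the value $(1+1_{w=j})/2$ and send its coefficient times this value. Let each continuous variable start at $0$ and send the positive part of its coefficient times its value. Constraint $i$ stores $[\text{received sum}-b_i]_+$. Each continuous variable takes the sum of the values stored at its defining constraints, using the weights $[-A_{iw}]_+$.

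After two layers $\mu=\bm e_j$, and every two further layers evaluate one level of gates. After ten layers the sum of costs times values is $1+\Phi(\bm e_j)$, which is the gain by Lemma~\ref{lem:program}. All numbers are polynomially bounded multiples of $\frac12$.

(b) Let $\alpha\in\{0,1\}^N$ and $\beta\in\{0,\ldots,N-1\}^N$. Put $P_{-1}=P_0=0$ and $P_i=Ni^2+\beta_i$. The second differences $w_i=P_i-2P_{i-1}+P_{i-2}$ are positive, since $w_1\geqslant N$ and $w_i\geqslant2N-2\beta_{i-1}$ for $i\geqslant2$. They satisfy $\sum_{i=1}^Nw_i[j-i+1]_+=P_j$ for $0\leqslant j\leqslant N$. Consider the gates
\begin{gather*}
\xi=\sum_jj\mu_j,\qquad s_i=[\xi-i+1]_+\quad(1\leqslant i\leqslant N),\qquad\eta=\sum_iw_is_i,\\
o=\Big[\eta+\sum_j(2N^3-Nj^2-\alpha_j)\mu_j-2N^3\Big]_+,
\end{gather*}
with output $\Phi=No$. The MILP is shallow and has $n,m,E=\Theta(N)$. By Lemma~\ref{lem:program}, both gains of $z_j$ equal
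\begin{align}\label{eq:gain}
1+N[\beta_j-\alpha_j]_+.
\end{align}

Give Bob the variables $\xi,s_1,\ldots,s_N,\eta$ and the constraints defining $s_1,\ldots,s_N,\eta$. Give Alice all other nodes, which include the candidates. Alice's data depend only on $\alpha$ and Bob's only on $\beta$. Just two edges cross: from $\xi$ to its defining constraint, and from $\eta$ to the constraint defining $o$. Their labels are fixed. By exchanging the messages on these edges and their two partial global sums, Alice and Bob simulate the network with $6LB$ bits.

For the first claim take $\alpha=0$. By \eqref{eq:gain}, estimates with error below $1$ reveal $\beta$ to Alice. Some fixed choice of the random bits succeeds for at least two thirds of the $N^N$ vectors $\beta$. These vectors have distinct transcripts, so $2^{6LB}\geqslant\frac23N^N$.

For the second claim take $\beta\in\{0,1\}^N$. The score of $z_j$ is at least $N+1$ if $\alpha_j=0$ and $\beta_j=1$, and it is $1$ otherwise. So if the sets $\{j:\alpha_j=0\}$ and $\{j:\beta_j=1\}$ intersect, a successful choice lies in their intersection. The parties can test the chosen index with $O(\log N)$ more bits. The disjointness theorem gives $LB=\Omega(N)$.

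(c) Let the lists be $\alpha^1,\ldots,\alpha^N$ and $\beta^1,\ldots,\beta^N$. We may assume that no $\beta^i$ is zero. Use the program
\[
\xi_k=\sum_j(1-\alpha^j_k)\mu_j\quad(1\leqslant k\leqslant d),\qquad s_i=\Big[1+\sum_k\beta_k^i(\xi_k-1)\Big]_+,\qquad\Phi=N\sum_is_i.
\]
Its MILP is shallow, with $n=3N+d$ and $E=O(Nd)$. At $\mu=\bm e_j$ we have $s_i=[1-\langle\alpha^j,\beta^i\rangle]_+$. So both gains of $z_j$ equal $1+N\cdot\#\{i:\langle\alpha^j,\beta^i\rangle=0\}$. If an orthogonal pair exists, the algorithm must return a $j$ for which $\alpha^j$ belongs to one. This can be checked in time $O(Nd)$.
\end{proof}

\section{Conclusion}

Node-anchored subgraph GNNs have exactly the expressive power that strong branching demands of a local model. One fixed network attains the scores in the limit on every regular instance, and the factor $n$ in its cost per layer cannot in general be saved by message passing of logarithmic precision.

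These results have limits. We prove no polynomial bound on the depth in terms of the instance size, we make no claim about the size of the resulting search trees, and we report no experiments. The lower bounds concern the worst case. They leave room for cheaper models on structured families of MILPs, and show that guarantees for such models must use that structure.

\end{document}
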